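# Positive Quadrilateral Markov Random Fields Have No Phase Transition in Any Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Markov mesh generates an image causally from one corner of the lattice. A quadrilateral Markov random field (QMRF) is a Markov mesh from every corner at once. Causality from one corner is known to allow a phase transition, and this paper shows that causality from all corners forbids it. The assumptions are finite label sets, a finite range, and causal transition probabilities bounded away from zero. Neither homogeneity nor weak coupling is needed. In every dimension, such a field is the only Gibbs field with its local conditional probabilities, and it has strong spatial mixing on cubes. The general case reduces to range one, where the suitably normalized partition function of a large cube is exponentially close to 1 for every boundary condition. Two constructions mark the limits of the result. In three dimensions, mixing can fail on flat regions. In every dimension $d\ge3$, it can fail on cubes when just four of the $2^d$ corners are dropped.**

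***Index Terms*—Gibbs measure, Markov mesh, partition function, phase transition, quadrilateral Markov random field (QMRF), strong spatial mixing.**

## I. INTRODUCTION

A Markov random field is usually specified through its local conditional probabilities. These need not determine the field. When the model has a phase transition, the pixels on the frame of an arbitrarily large window still influence its center, and entropy estimates or simulations may depend on how the frame is treated.

Markov meshes [2] and Pickard fields [3] replace this specification by a causal one. Razlighi, Kehtarnavaz, and Nosratinia [1] removed the directional bias of the mesh by requiring causality from all four corners, and called the result a QMRF. They derived its local conditional probabilities and computed its entropy with a free boundary. This raises a question that appears not to have been considered: *can another boundary condition drive a QMRF into a different phase?*

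Two lines of earlier work bear on the question. The first assumes weak dependence. It includes the Dobrushin and percolation criteria of Deveaux and Fernández [4] and the minorization conditions of De Santis and Piccioni [5].

The second line regards a mesh as the history of a probabilistic cellular automaton. The translation-invariant Gibbs fields are then stationary histories [6]. Casse and Marcovici [7] studied histories that are causal in several directions. The closest result is that of Marcovici and Taati [8], who use entropy contraction to prove exponential ergodicity of positive automata that preserve a product measure, at any coupling strength. Their theorem controls the influence of the past. A Gibbs boundary condition also prescribes the future and the sides, and so conditions on an event of exponentially small probability.

Causality alone does not settle the matter. Gács's automaton [9] gives a positive planar mesh with a phase transition. In three dimensions this can happen even for a mesh from two opposite corners, by the Ising construction of [10], [11] recalled in Section V.

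This paper proves that causality from all corners excludes a phase transition for uniformly positive fields of finite range, in every dimension. No invariant product measure is assumed. The main step shows that the partition function of a box forgets its entire boundary condition. The proof is an induction on dimension: the estimate in one dimension less makes each step from a layer to the next contract a Rényi divergence. The tools adapted for this purpose are the entropy factorization of Cesi [12] and Caputo and Parisi [13], and a finite-size argument in the spirit of [14].

Section II gives the definitions and the Gibbs potential. Section III estimates the partition function, and Section IV derives mixing and uniqueness. Section V constructs the limiting examples, and Section VI concludes.

## II. UNILATERAL AND QUADRILATERAL FIELDS

Each pixel $v\in\mathbb Z^d$ carries a variable $X_v$ in a finite label set, which may depend on $v$. For finite $U$, write $\mu_U(x)=\Pr(X_U=x_U)$, with $\mu_\emptyset=1$. Distances are in the maximum norm, and $e_1,\dots,e_d$ are the unit vectors. A *box* is a set $\prod_i\{a_i,\dots,a_i+n_i\}$ with *sides* $n_i\ge0$. It is a *cube* if its sides are equal.

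### A. Markov Mesh Random Field

A *corner* is a vector $s\in\{-1,1\}^d$. Write $u\preceq_s v$ if $s_iu_i\le s_iv_i$ for all $i$. For $\sigma\in\{-1,0,1\}^d$, let

$$P_\sigma(v)=\{u:\ \sigma_iu_i<\sigma_iv_i\text{ for some }i\}.$$

The elements of $P_s(v)$ are the *predecessors* of $v$. Its *parents* are the pixels $u\ne v$ within distance $r$ of $v$ that satisfy $u\preceq_s v$.

*Definition 1:* $X$ is a *mesh from corner $s$*, with range $r$ and floor $\delta>0$, if for every $v$ the conditional law $p_v$ of $X_v$ given its predecessors depends only on its parents and gives every label probability at least $\delta$.

List the pixels of a box $B$ in an order compatible with $\preceq_s$, starting at $v_0$. The chain rule gives

$$\Pr\big(X_B=x_B\mid X_{P_s(v_0)}\big)=\prod_{v\in B}p_v .\tag{1}$$

Thus $\mu_B\ge\delta^{|B|}$, and every finite pattern has positive probability. Letting $B$ increase to $\mathbb Z^d$ shows that the conditional law on a finite set $\Lambda$, given the labels $\tau$ elsewhere, is

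$$\gamma_\Lambda(x_\Lambda\mid\tau)\ \propto\prod_{v:\ v\text{ or a parent of }v\text{ lies in }\Lambda}p_v .\tag{2}$$

A *Gibbs field* for $\gamma$ is any field with these conditional laws. There is a *phase transition* if there is more than one.

*Definition 2:* $\gamma$ has *strong spatial mixing* on a family of finite regions if there are $C,c>0$ such that

$$\left|\log\frac{\gamma_\Lambda(x_\Delta\mid\tau)}{\gamma_\Lambda(x_\Delta\mid\tau')}\right|\le Ce^{-c\operatorname{dist}(y,\Delta)}\tag{3}$$

for every $\Lambda$ in the family, every pattern $x_\Delta$ on a nonempty $\Delta\subset\Lambda$, and all $\tau,\tau'$ that differ at a single pixel $y\notin\Lambda$.

### B. Quadrilateral Markov Random Field

*Definition 3:* $X$ is a *positive QMRF*, with range $r$ and floor $\delta$, if it is a mesh with these parameters from all $2^d$ corners.

The strictly positive fields of [1] are included, by giving a single label to each pixel outside the finite lattice. So are the Pickard fields whose $2\times2$ law is positive and invariant under both axis reflections. Since all patterns have positive probability, (2) does not depend on the corner used.

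The range can be reduced by *grouping*. Partition each axis into intervals of between $r$ and $2r$ pixels, and regard each resulting block as one pixel. By (1), the grouped field is a positive QMRF with range one and floor $\delta^{(2r)^d}$.

**From here to the end of Section III, $X$ is a positive QMRF of range one.** The constants $C,c>0$ depend only on $d$ and $\delta$, and may change from line to line.

### C. Cell Potential

A *cell* is a box whose sides are 0 or 1. Put $Q_\sigma(v)=\prod_i\{v_i-\sigma_i,v_i\}$.

*Lemma 1:* For every $\sigma\in\{-1,0,1\}^d$, the conditional law of $X_v$ given $X_{P_\sigma(v)}$ depends only on the labels in $Q_\sigma(v)\setminus\{v\}$.

*Proof:* Use induction on the number of zeros in $\sigma$. With no zeros, this is Definition 3. Suppose $\sigma_j=0$, and put $U=P_\sigma(v)$, $Q=Q_\sigma(v)$, and $Q^\pm=Q\cup(Q\pm e_j)$.

Apply the induction hypothesis to $\sigma+e_j$ at $v+e_j$, and to $\sigma-e_j$ at $v$. Both give the cell $Q^+$. Hence, given $X_U$, the two conditional laws of the pair $(X_v,X_{v+e_j})$ are positive and involve $X_U$ only through $Q^+\cap U$. Two positive conditional laws determine the marginal, since $p(a)\propto p(a\mid b)/p(b\mid a)$ for fixed $b$. The law of $X_v$ given $X_U$ is therefore a function of the labels in $Q^+\cap U$.

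By symmetry it is also a function of the labels in $Q^-\cap U$. All patterns have positive probability, so the two functions agree everywhere. They consequently depend only on $Q^+\cap Q^-\cap U=Q\setminus\{v\}$. ∎

For a cell $Q$ and a finite set $U$, define

$$w_Q=\sum_{Q'\subset Q}(-1)^{\dim Q-\dim Q'}\log\mu_{Q'},\qquad W(U)=\sum_{Q\subset U}w_Q,\tag{4}$$

where both sums run over cells. Then $|w_Q|\le C$, and Möbius inversion gives $\log\mu_Q=W(Q)$. These are the terms of Kikuchi's cluster expansion [15].

An *initial set* of a box $B$ is a subset that is closed downward in $B$ under some order $\preceq_s$. The next lemma is a variant of the planar product formulas in [3], [16].

*Lemma 2:* If $I$ is an initial set of a box $B$, then $\mu_I=e^{W(I)}$. In particular, $\mu_B=e^{W(B)}$.

*Proof:* Use induction on $|I|$, for all boxes at once. The empty set is trivial. Let $v$ be $\preceq_s$-maximal in $I$. Put $\sigma_i=s_i$ if $v-s_ie_i\in B$ and $\sigma_i=0$ otherwise, and let $Q=Q_\sigma(v)$. Then $Q\setminus\{v\}\subset I\setminus\{v\}\subset P_\sigma(v)$, so Lemma 1 gives

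$$\mu_I=\mu_{I\setminus\{v\}}\,\mu_Q/\mu_{Q\setminus\{v\}}.$$

By maximality, every cell of $I$ that contains $v$ lies in $Q$. Hence

$$W(I)=W(I\setminus\{v\})+W(Q)-W(Q\setminus\{v\}).$$

The sets $I\setminus\{v\}$ and $Q\setminus\{v\}$ are smaller initial sets, of $B$ and $Q$ respectively, and $\mu_Q=e^{W(Q)}$. ∎

## III. PARTITION FUNCTION UNDER AN ARBITRARY BOUNDARY

A *layer* of a box $R$ in direction $i$ is obtained by fixing the $i$th coordinate. If $n_i\ge1$, the first and last layers are *faces*.

A *pinned box* $(R,F)$ is a box together with a chosen family of faces, whose union is $F$. Direction $i$ is *closed* if both of its faces are chosen, and this is allowed only when $n_i\ge2$. The *width* is the smallest side in a closed direction, or $\infty$ if no direction is closed. Define

$$Z(R,F)=\sum_{x_{R\setminus F}}e^{W(R)-W(F)}=\mu_Fe^{-W(F)},\qquad z(R,F)=\max_{x_F}|\log Z(R,F)|.\tag{5}$$

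Thus $Z(R,F)$ is the partition function with boundary condition $x_F$. The second expression shows that $z(R,F)\le C|R|$. If no direction is closed, then $F$ is an initial set for some corner, and Lemma 2 gives

$$Z(R,F)=1.\tag{6}$$

When opposite faces are pinned, no causal order begins with $F$. Nevertheless, (6) remains almost exact.

*Theorem 1:* For a positive QMRF of range one, every pinned box of width at least $\ell$ satisfies

$$z(R,F)\le C|R|e^{-c\ell}.\tag{7}$$

In particular, given any labels on the frame $\partial R$ of a large cube, the conditional probability of any interior pattern equals the explicit product $e^{W(R)-W(\partial R)}$ up to an exponentially small relative error.

Call the number of sides $n_i\ge2$ the *rank* of $R$. Theorem 1 is proved by induction on the rank, and rank zero is covered by (6). **For the rest of this section, assume (7) for rank at most $m-1$.**

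### A. Cutting a Box

For a layer $L$, put $g_L=e^{W(L)-W(F\cap L)}$.

*Lemma 3:* Let $L_1,\dots,L_k$ be parallel layers with union $G$, at distance at least 2 from each other and from the two faces parallel to them. They cut $R$ into boxes $R_0,\dots,R_k$, with consecutive boxes sharing a layer. Put $F_t=(F\cup G)\cap R_t$. Then

$$Z(R,F)=\sum_{x_{G\setminus F}}\ \prod_{t=1}^k g_{L_t}\prod_{t=0}^kZ(R_t,F_t).\tag{8}$$

Given $X_F$, the law of $X_{G\setminus F}$ is proportional to the summand. Given $X_{F\cup G}$, the pieces are independent, with laws proportional to $e^{W(R_t)-W(F_t)}$. Moreover,

$$z(R,F)\le\sum_{t=1}^kz(L_t,F\cap L_t)+\sum_{t=0}^kz(R_t,F_t).\tag{9}$$

*Proof:* In any pinned box, a cell covered by the pinned faces lies in one of them. Indeed, closed sides are at least 2, so a cell lying in no pinned face has a vertex that avoids them all.

It follows that each cell of $R$ not contained in $F$ is of exactly one of two kinds. Either it lies in one $L_t$, or it lies in exactly one $R_t$ and is not contained in $F_t$. Therefore

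$$e^{W(R)-W(F)}=\prod_tg_{L_t}\prod_te^{W(R_t)-W(F_t)}.$$

The labels in $R_t\setminus F_t$ occur only in the factor belonging to $R_t$. This gives (8) and the two statements on laws. Since $g_{L_t}$ sums to $Z(L_t,F\cap L_t)$, (9) follows. ∎

### B. Two Adjacent Layers

On a finite space with a positive probability law, define for $f>0$

$$\operatorname{Ent}f=E\Big[f\log\frac f{Ef}\Big],\qquad\operatorname{Ent}(f\mid Y)=E\Big[f\log\frac f{E(f\mid Y)}\Big].$$

Conditioning on more variables decreases the second quantity. Say that a pair of random variables $(Y,Y')$ *factorizes with constant* $\kappa\ge1$ if

$$\operatorname{Ent}f\le\kappa\big[\operatorname{Ent}(f\mid Y)+\operatorname{Ent}(f\mid Y')\big]\quad\text{for all }f>0.\tag{10}$$

Let $D_2(\rho\|\lambda)=\log\sum\rho^2/\lambda$ be the Rényi divergence of order two. The following facts are standard; see [17], [13, Lemma 3.2], and [18], respectively, for the underlying arguments. Proofs are in the Appendix.

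*Lemma 4:*

(a) Suppose the law of $(Y,Y')$ has a positive density with respect to a product law, and the maximum of this density is at most $\kappa$ times its minimum. Then (10) holds.

(b) Suppose that in each factor of a product probability space a pair $(Y_t,Y_t')$ factorizes with constant $\kappa$. Then so does $((Y_t)_t,(Y_t')_t)$.

(c) Suppose (10) holds. Let $\lambda,\lambda'$ be the laws of $Y,Y'$, and let $T$ be the transition matrix from $Y$ to $Y'$. Then every law $\rho$ satisfies

$$D_2(\rho T\|\lambda')\le\Big(1-\frac1{2\kappa}\Big)D_2(\rho\|\lambda).$$

A *bilayer* is a pinned box $(S,F)$ with a distinguished side equal to 1, in whose direction neither face is pinned. Fix $x_F$, give $S\setminus F$ its conditional law, and let $Y,Y'$ be the unpinned labels in the two layers.

*Lemma 5:* For every bilayer of rank at most $m-1$, with sides at most $M$ and width at least $\sqrt M$, the pair $(Y,Y')$ factorizes with constant $C\sqrt M$.

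*Proof:* Let $\kappa(M)$ be the supremum of the best constants over these bilayers, all pinned labels, and all fields with the given $d,\delta$. Comparison with the uniform law in Lemma 4(a) shows that $\kappa(M)$ is finite.

Let $M$ be large and put $b=\lceil\sqrt M\rceil$. Suppose a side $n_k$ exceeds $3b$. Cut in direction $k$ at distances $b,2b,\dots,(\lfloor n_k/b\rfloor-1)b$ from the first face. Let $G$ be the union of the odd-numbered cuts and $G'$ the union of the even-numbered cuts.

The pieces have rank at most $m-1$ and width at least $b$. By the induction hypothesis, the sum of their $z$-values is at most $C(M+1)^de^{-cb}$, which is below $\frac12\log2$ for large $M$. By Lemma 3, the law of $(X_G,X_{G'})$ satisfies Lemma 4(a) with constant 2. Thus

$$\operatorname{Ent}f\le2\big[\operatorname{Ent}(f\mid X_G)+\operatorname{Ent}(f\mid X_{G'})\big].$$

Cutting along $G$ alone, or along $G'$ alone, gives conditionally independent bilayers whose side in direction $k$ lies between $b$ and $3b$. Let $\kappa'$ be the largest of their constants. By Lemma 4(b),

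$$\operatorname{Ent}(f\mid X_G)\le\kappa'\big[\operatorname{Ent}(f\mid X_G,Y)+\operatorname{Ent}(f\mid X_G,Y')\big]\le\kappa'\big[\operatorname{Ent}(f\mid Y)+\operatorname{Ent}(f\mid Y')\big],$$

and likewise for $G'$. The original bilayer therefore factorizes with constant $4\kappa'$.

Repeat this in each direction whose side exceeds $3b$. The final pieces have sides at most $3b$ and width at least $b\ge\sqrt{3b}$. Hence

$$\kappa(M)\le4^d\kappa(3b).$$

For $M$ above a fixed threshold, $3b<M$ and $4^d\sqrt{3b}\le\sqrt M$. Induction on $M$ now gives $\kappa(M)\le C\sqrt M$. ∎

### C. A Chain of Layers

For an integer $\ell\ge2$, let $\varepsilon(\ell)$ be the supremum of $z(R,F)$ over pinned boxes of rank at most $m$, with width at least $\ell$ and sides at most $2\ell$. The supremum also runs over all fields with the given $d,\delta$.

*Lemma 6:* $\varepsilon(\ell)\to0$ as $\ell\to\infty$.

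*Proof:* Take such a box and fix $x_F$. By (6), we may assume that some direction is closed. Let $L_0,\dots,L_n$ be its layers, so that $\ell\le n\le2\ell$. Let $F'$ be the union of the pinned faces in the other directions, and put $S_t=L_{t-1}\cup L_t$.

Write $y_t$ for the labels on $L_t\setminus F'$. The values $y_0$ and $y_n$ are prescribed. Define

$$g_t(y_t)=e^{W(L_t)-W(F'\cap L_t)},\qquad K_t(y_{t-1},y_t)=\exp\sum_Qw_Q,$$

where the sum runs over the cells of $S_t$ that meet both layers and are not contained in $F'$. Then

$$Z(R,F)=\sum_{y_1,\dots,y_{n-1}}K_1g_1K_2\cdots g_{n-1}K_n.\tag{11}$$

Consider the three sums

$$\sum_yg_t(y),\qquad\sum_{y'}K_t(y,y')g_t(y'),\qquad\sum_yg_{t-1}(y)K_t(y,y').\tag{12}$$

The first is the partition function of $L_t$ with $F'\cap L_t$ pinned. The other two are partition functions of $S_t$, with $F'\cap S_t$ and one layer pinned. These boxes have rank at most $m-1$ and width at least $\ell$. All three sums therefore lie in $[e^{-\xi},e^\xi]$, where

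$$\xi=C(2\ell+1)^de^{-c\ell}.$$

The bilayer $(S_t,F'\cap S_t)$ has law proportional to $g_{t-1}K_tg_t$. Let $\lambda_t,\lambda_t'$ be its two marginals and $T_t$ its forward transition matrix. Let $\pi_t$ be $g_t$ normalized to a probability. Writing $e^{\pm a}$ for a factor in $[e^{-a},e^a]$, the bounds on (12) give

$$\lambda_t=e^{\pm2\xi}\pi_{t-1},\qquad\lambda'_t=e^{\pm2\xi}\pi_t,\qquad T_t(y,y')=e^{\pm\xi}K_t(y,y')g_t(y').\tag{13}$$

Let $\rho_0$ be the point mass at $y_0$. Put $\rho_t=\rho_{t-1}T_t$ and $\chi_t=D_2(\rho_t\|\pi_t)$. Then $\chi_0\le|L_0|\log(1/\delta)\le C\ell^d$. Lemma 5 applies with $M=2\ell$. Together with Lemma 4(c) and (13), it yields

$$\chi_t\le(1-c\ell^{-1/2})\chi_{t-1}+4\xi.$$

At the middle layer $h=\lfloor n/2\rfloor$, it follows that

$$\chi_h\le C\ell^de^{-c\sqrt\ell}+4n\xi,$$

which tends to zero. The same construction, run backward from $y_n$, gives a law $\rho_h'$ whose divergence $\chi_h'$ from $\pi_h$ satisfies the same bound.

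By (11) and (13), and their backward counterpart,

$$Z(R,F)=e^{\pm(n+1)\xi}\sum_y\frac{\rho_h(y)\rho_h'(y)}{\pi_h(y)}.$$

The Cauchy–Schwarz inequality gives

$$\Big|\sum\frac{\rho_h\rho'_h}{\pi_h}-1\Big|=\Big|\sum\frac{(\rho_h-\pi_h)(\rho_h'-\pi_h)}{\pi_h}\Big|\le\sqrt{(e^{\chi_h}-1)(e^{\chi_h'}-1)}.$$

Thus $Z(R,F)\to1$, uniformly in the box, the boundary labels, and the field. ∎

### D. Exponential Decay

*Proof of Theorem 1:* Let $(R,F)$ have rank at most $m$ and width at least $\ell\ge2$. Cut each side $n_i>2\ell$ into $\lfloor n_i/\ell\rfloor$ parts with lengths between $\ell$ and $2\ell$. Applying (9) one direction at a time gives

$$z(R,F)\le\varepsilon(\ell)\prod_i\max(1,2n_i/\ell)\le|R|\,\varepsilon(\ell).\tag{14}$$

We next show that doubling $\ell$ squares the error. Put $\eta=8^d\varepsilon(\ell)$ and suppose $\eta\le1/20$. Let $\varepsilon_j$ be the supremum defining $\varepsilon(2\ell)$, restricted to boxes with at most $j$ closed directions. Then $\varepsilon_0=0$ by (6), and $\varepsilon_j\le\eta$ by (14).

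Take one of these boxes with $j\ge1$ closed directions, and cut a closed direction at a middle layer $L$. Write $Z_t=Z(R_t,F_t)$ for the two halves, $t=0,1$. By (14), $|\log Z_t|\le\eta$. Summing $g_LZ_t$ over $x_{L\setminus F}$ releases the face $L$ and gives $Z(R_t,F\cap R_t)$. Hence (8) can be written as

$$Z(R,F)=\sum_{x_{L\setminus F}}g_L(Z_0-1)(Z_1-1)+Z(R_0,F\cap R_0)+Z(R_1,F\cap R_1)-Z(L,F\cap L).$$

The last three boxes have $j-1$ closed directions, width at least $2\ell$, and sides at most $4\ell$. Consequently,

$$|Z(R,F)-1|\le e^{\varepsilon_{j-1}}(e^\eta-1)^2+3(e^{\varepsilon_{j-1}}-1)\le2\eta^2+4\varepsilon_{j-1}<\tfrac12.$$

It follows that $\varepsilon_j\le4\eta^2+8\varepsilon_{j-1}$. Iterating up to $j=d$ gives

$$\varepsilon(2\ell)\le8^d\eta^2=8^{3d}\varepsilon(\ell)^2.\tag{15}$$

By Lemma 6, choose $\ell_0$ with $8^{3d}\varepsilon(\ell_0)\le1/2$. Then (15) applies at every scale $2^k\ell_0$ and gives $8^{3d}\varepsilon(2^k\ell_0)\le2^{-2^k}$.

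For $\ell\ge\ell_0$, use (14) at a scale $2^k\ell_0\in(\ell/2,\ell]$ to obtain $z(R,F)\le|R|\,2^{-\ell/(2\ell_0)}$. For $\ell<\ell_0$, use $z(R,F)\le C|R|$. This proves (7) for rank $m$ and completes the induction. ∎

## IV. SPATIAL MIXING AND UNIQUENESS

*Theorem 2:* Let $X$ be a positive QMRF on $\mathbb Z^d$ with range $r$ and floor $\delta$. Its conditional probabilities have strong spatial mixing on cubes, with constants depending only on $d,r,\delta$. Moreover, the law of $X$ is the only Gibbs field for these conditional probabilities.

*Proof:* Changing one pixel changes a bounded number of factors in (2), each of which lies in $[\delta,1]$. The left side of (3) is therefore bounded, and it vanishes unless $y$ is within distance $r$ of $\Lambda$. So only large distances, and hence large cubes, need to be considered.

Group the pixels so that $\Lambda$ is a cube of blocks, and enlarge $\Delta$ to a union of blocks. A ratio bound for the enlarged set implies the same bound for $\Delta$, by summation. The distance in blocks is at least $\operatorname{dist}(y,\Delta)/(2r)-1$. We may thus assume $r=1$.

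Let $R$ be the cube whose interior is $\Lambda$. Let $y\in\partial R$ and $k=\operatorname{dist}(y,\Delta)\ge2$. Put

$$R'=\{u\in R:\operatorname{dist}(u,y)\le k\}.$$

The sides of $R'$ lie between $k$ and $2k$. Its interior $\Lambda'$ is contained in $\Lambda\setminus\Delta$. By Lemma 2, summing out $\Lambda'$ gives

$$\gamma_\Lambda(x_{\Lambda\setminus\Lambda'}\mid\tau)\ \propto\ Z(R',\partial R')\exp\sum_{Q\cap\Lambda\ne\emptyset,\ Q\cap\Lambda'=\emptyset}w_Q.$$

Every cell that contains $y$ and meets $\Lambda$ also meets $\Lambda'$. The exponential factor therefore does not involve $\tau_y$. After normalization, the left side of (3) is at most $4z(R',\partial R')$. By Theorem 1 this is at most $C(2k+1)^de^{-ck}$, which proves (3).

For uniqueness, fix a finite $\Delta$ and take $\Lambda=[-n,n]^d$. Only $O(n^{d-1})$ outside pixels affect $\gamma_\Lambda$. Changing them one at a time and using (3) shows that the oscillation of $\gamma_\Lambda(x_\Delta\mid\tau)$ over $\tau$ tends to zero. Under any Gibbs field, the probability of $x_\Delta$ is an average of these numbers. All Gibbs fields therefore have the same finite marginals. ∎

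## V. LIMITS OF THE THEOREM VIA SYNTHESIZED FIELDS

The first two constructions contain the same planar ferromagnet. Place two signs $\alpha_v,\beta_v$ at each site of $[-n,n]^2$, with weight

$$\prod(1+a\alpha_v\alpha_{v+e_1})\prod(1+a\beta_v\beta_{v+e_2})\prod(1+b\alpha_v\beta_v),\qquad0<a,b<1.\tag{16}$$

The products include the edges leaving the square, and all outside signs are $+1$.

In the random-cluster representation, $E\alpha_0$ is the probability that $\alpha_0$ is connected to the outside. A link of weight $1+a\sigma\sigma'$ is open with conditional probability at least $a$, whatever the state of the other links [19]. Comparison with independent site–bond percolation shows that, for $a,b$ close to 1, $E\alpha_0$ has a positive lower bound independent of $n$.

Reversing the $O(n)$ adjacent outside signs reverses this mean. Under (3), it could change the mean only by $O(ne^{-cn})$. So (3) fails for any family of regions that realizes (16) with both boundary signs.

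### A. Flat Regions

*Proposition 1:* There is a homogeneous positive QMRF on $\mathbb Z^3$, with eight labels and nearest-neighbor interactions, that does not have strong spatial mixing on the regions $[-n,n]^2\times\{0\}$.

*Proof:* Let a label consist of three signs $(\alpha,\beta,\varphi)$, and put $\psi=\alpha\beta\varphi$. Give the edges in the three directions the factors

$$1+a\alpha_v\alpha_{v+e_1},\qquad1+a\beta_v\beta_{v+e_2},\qquad1+a\varphi_v\psi_{v+e_3}.\tag{17}$$

Assign to an initial set $I$ of a box the weight $8^{-|I|}$ times the product of its edge factors.

At a maximal pixel $v$ of $I$, the factors involve at most $\alpha_v$, $\beta_v$, and one of $\varphi_v,\psi_v$, each at most once. Under a uniform label these are independent uniform signs. Summing out $v$ therefore gives the weight of $I\setminus\{v\}$. Hence the weights of boxes are consistent probability laws, with the stated marginals on initial sets. They define a mesh from every corner, with floor $(1-a)^3/8$.

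Now set all signs to $+1$ in the layers above and below the flat region. At each pixel of the region,

$$\tfrac12\sum_\varphi(1+a\varphi)(1+a\alpha\beta\varphi)=1+a^2\alpha\beta.$$

This leaves (16) with $b=a^2$. Take $a$ close to 1. ∎

Consequently, Theorem 2 cannot follow from any criterion, such as Dobrushin's, that gives mixing on regions of every shape. The importance of shape in mixing conditions was pointed out for other models in [14], [20].

### B. Missing Corners

*Proposition 2:* For every $d\ge3$, there is a homogeneous field that is a mesh of range one, with positive floor, from $2^d-4$ corners, and that does not have strong spatial mixing on cubes.

*Proof:* A label consists of signs $\alpha,\beta$ and $\varphi^i,\psi^i$ for $3\le i\le d$, subject to $\prod_i\psi^i=\alpha\beta$. Generate the field as follows.

1. Let $\alpha$ and $\beta$ consist of independent stationary symmetric Markov chains with neighbor correlation $a$, along the lines parallel to $e_1$ and $e_2$, respectively.
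2. At each pixel independently, choose $(\psi^i_v)_i$ uniformly subject to the constraint.
3. Put $\varphi^i_v=\zeta^i_v\psi^i_{v+e_i}$, where the $\zeta^i_v$ are further independent signs of mean $a$.

Let $s$ be a corner with $s_j=-1$ for some $j\ge3$. This excludes exactly four corners. The field

$$X'=\big(\alpha,\beta,(\varphi^i,\psi^i)_{i\ne j},\zeta^j\big)$$

consists of independent positive Markov chains along coordinate lines, so it is a mesh from $s$. Given $\psi^j_{v+e_j}$, the labels $X_v$ and $X'_v$ determine each other. Since $P_s(v)+e_j\subset P_s(v)$, the two fields carry the same information on $P_s(v)$. Also, $v+e_j$ is a parent of $v$.

Thus $X$ is a mesh from $s$. Its kernel $p_v$ is a constant times the factors of the form (17) on the $d$ edges from $v$ to the pixels $v-s_ie_i$, with $\varphi^i,\psi^i$ used in direction $i\ge3$.

Take the cube $[-n,n]^2\times[0,2n]^{d-2}$, with all $\varphi^i=+1$ outside. Each $\varphi_v^i$ inside the cube occurs in exactly one factor, and summing over it removes that factor. The remaining factors in direction $i\ge3$ are $1+a\psi_v^i$, at the pixels with $v_i=0$.

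Average their product over $(\psi^i_v)_i$ subject to the constraint. The result is $1+a^{d-2}\alpha_v\beta_v$ if $v_3=\dots=v_d=0$, and 1 otherwise. The square $v_3=\dots=v_d=0$ therefore carries (16) with $b=a^{d-2}$. Take $a$ close to 1. ∎

With only two opposite corners in $\mathbb Z^3$, uniqueness itself can fail, as the known construction of [10], [11] shows. Two consecutive planes $v_1+v_2+v_3=t$ form a honeycomb lattice. Give each such pair the low-temperature Ising plus state. By the star–triangle identity, its marginal on either plane is the same triangular Ising plus state, so the pairs join into a Markov chain in $t$.

In either direction of this chain, each pixel is drawn independently given its three neighbors in the preceding plane. The field is thus a positive mesh from the corners $\pm(1,1,1)$. Reversing all signs gives a second Gibbs field.

## VI. CONCLUSION

Causality from all corners was introduced in [1] to remove a directional artifact. For finite-range fields with uniformly positive causal probabilities, it has been shown here to remove phase transitions as well, in every dimension and at every coupling strength. At range one, it also makes the normalized partition function of a large cube exponentially close to 1 under every boundary condition.

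The mixing statement does not extend to arbitrary shapes, and for $d\ge3$ it does not survive the loss of four suitably chosen corners. Whether a single corner can always be spared is not decided here, and no attempt has been made to optimize the constants.

## APPENDIX

*Proof of Lemma 4:* Let $\nu$ be the underlying law. For another law $\rho$, let $D(\rho)$ and $D(\rho_Y)$ denote relative entropies with respect to $\nu$ and its $Y$-marginal. If $f=d\rho/d\nu$, then $\operatorname{Ent}f=D(\rho)$ and $\operatorname{Ent}(f\mid Y)=D(\rho)-D(\rho_Y)$. So (10) is equivalent to

$$D(\rho_Y)+D(\rho_{Y'})\le pD(\rho)\quad\text{for all }\rho,\qquad p=2-1/\kappa.\tag{A1}$$

(a) Put $\bar f=E(f\mid Y,Y')$. Under a product law, (A1) holds with $p=1$, so $\bar f$ satisfies (10) with constant 1 under that law. Moreover,

$$\operatorname{Ent}(\bar f\mid Y)=\inf_{u>0}E\Big[\bar f\log\frac{\bar f}{u(Y)}-\bar f+u(Y)\Big],$$

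and $\operatorname{Ent}\bar f$ is the same infimum over constant $u$. The integrand is nonnegative. A change of law therefore multiplies each of these entropies by a factor between the minimum and the maximum of the density. This gives (10) for $\bar f$ under $\nu$. Passing from $\bar f$ to $f$ adds the same nonnegative number $\operatorname{Ent}(f\mid Y,Y')$ to all three entropies, which preserves (10).

(b) It suffices to treat two factors, with coordinates $\omega_1,\omega_2$. The chain rule and convexity give

$$D(\rho_{Y_1,Y_2})\le D(\rho_{Y_1})+E_\rho D(\rho_{Y_2\mid\omega_1}).$$

Add the same inequality for the primed variables, and use (A1) in each factor. The sum is at most $p\,[D(\rho_{\omega_1})+E_\rho D(\rho_{\omega_2\mid\omega_1})]=pD(\rho)$.

(c) For positive functions $f(Y)$ and $f'(Y')$, take $\rho\propto ff'\nu$. By (A1) and the variational formula for relative entropy,

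$$\log E[ff']=E_\rho\log f+E_\rho\log f'-D(\rho)\le\log\|f\|_p+\log\|f'\|_p.$$

By continuity, $E[ff']\le\|f\|_p\|f'\|_p$ for nonnegative functions as well.

Now let $\rho$ be a law for $Y$, and put $f=d\rho/d\lambda$ and $f'=d(\rho T)/d\lambda'=E(f\mid Y')$. Then

$$\|f'\|_2^2=E[ff']\le\|f\|_p\|f'\|_2.$$

Since $\|f\|_1=1$, Hölder's inequality gives $\|f\|_p\le\|f\|_2^{2-2/p}$. Finally, $2-2/p\le1-1/(2\kappa)$, and taking logarithms proves the claim. ∎
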